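# Optimal Worst-Case Rates for MCMC-SAEM with Bounded Sufficient Statistics

Claude

*Autonomous unpublished manuscript*

**Abstract.** Stochastic approximation EM with a Markov chain E-step (MCMC-SAEM) is known to bring the squared mean field below $\tilde O(n^{-1/2})$, plus a bias term, in $n$ iterations. We determine how far this guarantee can be improved under its own assumptions: bounded sufficient statistics, a uniformly conditioned M-step, and a regular solution of the Poisson equation. For deterministic nonincreasing stepsizes and no asymptotic bias, the optimal worst-case rate is, up to logarithms, $n^{-2/3}$ for the best iterate and $n^{-4/5}$ for the best average of iterates. The second lower bound is a four-dimensional model in which a specially designed unbiased sampler traps the algorithm away from all stationary points. The upper bounds allow bias, and their constants do not depend on the dimension. They rest on a dimension-free quantitative Sard theorem for the marginal likelihood.

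## 1 INTRODUCTION

Latent variable models are commonly fitted by the EM algorithm. When the E-step is intractable, SAEM (Delyon et al., 1999) replaces it with a running average of simulated sufficient statistics, often produced by MCMC.

Building on Karimi et al. (2019) and Dieuleveut et al. (2023), Gruffaz et al. (2024, Theorem 2) proved a high-probability guarantee that allows the chain to be asymptotically biased. Let $h$ be the mean field and $\tau_0$ the squared bias. For stepsizes $\gamma_k\propto k^{-1/2}$, their bound evaluates to
$$\min_{k\le n}|h(s_k)|^2=O\big(n^{-1/2}\log n+\sqrt{\tau_0}\big),$$
although the comment following the theorem announces $\log n/n$. This leaves open what the true rate is, and whether another schedule or averaging improves it.

General optimization theory does not settle the question. For squared gradients of smooth functions, $n^{-1/2}$ is optimal for stochastic gradient descent (Drori and Shamir, 2020). With a Lipschitz Hessian, averaging gives $\tilde O(n^{-4/7})$ (Fang et al., 2019). Variance reduction gives $n^{-2/3}$, which is optimal under mean-squared smoothness (Arjevani et al., 2023). The hard functions in these works, however, need not be likelihoods. For a fixed analytic objective, Tadić (2015) obtains asymptotic rates from the Łojasiewicz inequality, but these are not uniform over a class of models.

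**Contributions.** Under the assumptions of Section 2, we prove lower bounds (Section 3) and upper bounds (Section 4) that match up to logarithms. Without bias, the worst-case values of $|h|^2$ are as follows.

| Stepsizes | Best iterate | Best average |
|---|---|---|
| $k^{-a}$, $0<a<1$ | $n^{-\min(a,\,2-2a)}$ | $n^{-\min(4a/3,\,2-2a)}$ |
| best deterministic nonincreasing schedule | $n^{-2/3}$ | $n^{-4/5}$ |

Thus averaged SAEM is faster on this class than the general variance-reduced rate, but no such schedule reaches $\log n/n$. On the same class, exact EM has worst-case rate $\tilde\Theta(n^{-2})$, compared with the general $O(n^{-1})$ bound of Kunstner et al. (2021).

## 2 BACKGROUND

### 2.1 Expectation-Maximization

**H1.** For $\theta$ in an open set $\Theta$, the function $p(y,z|\theta)=p_0(y,z)\exp(S(y,z)\cdot\phi(\theta)-\psi(\theta))$ is a probability density in $(y,z)$, with $S$ valued in $\mathbb R^d$.

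**H2.** For each $s\in\mathbb R^d$, the function $\mathcal L(s,\theta)=s\cdot\phi(\theta)-\psi(\theta)$ has a maximizer $\hat\theta(s)$. The maps $\phi,\psi,\hat\theta$ are $C^2$, and
$$A(s)=-\partial_s\hat\theta(s)^\top\,\partial^2_\theta\mathcal L(s,\hat\theta(s))\,\partial_s\hat\theta(s)$$
satisfies $\lambda_mI\preceq A(s)\preceq\lambda_MI$ with $\lambda_m>0$.

The minus sign, omitted by Gruffaz et al., is needed because $\hat\theta(s)$ is a maximizer. Fix an observation $y$ of positive likelihood, write $S(z)=S(y,z)$, and let $\bar s(\theta)$ be the posterior mean of $S$. The mean field and Lyapunov function are
$$h(s)=\bar s(\hat\theta(s))-s,\qquad V(s)=-\log p(y|\hat\theta(s)).$$

### 2.2 MCMC-SAEM

Given Markov kernels $\Pi_s$ and stepsizes $\gamma_k\in(0,1]$, the algorithm is
$$Z_{k+1}\sim\Pi_{s_k}(Z_k,\cdot),\qquad s_{k+1}=s_k+\gamma_{k+1}(S(Z_{k+1})-s_k).$$
For $i<j$, define the elapsed time and the window average by
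$$t_{i,j}=\sum_{k=i}^{j-1}\gamma_{k+1},\qquad \hat s_{i,j}=\frac1{t_{i,j}}\sum_{k=i}^{j-1}\gamma_{k+1}s_k .$$

### 2.3 Technical Assumptions

**N1.** $|S(z)-\bar s(\hat\theta(s))|\le\sigma$ for all $s,z$.

**N2.** Each $\Pi_s$ has a unique stationary law, under which $S$ has mean $\check s(s)$. There are functions $\nu_s$ with
$$\nu_s-\Pi_s\nu_s=S-\check s(s),\qquad|\nu_s|\le L_\nu,\qquad|\Pi_s\nu_s-\Pi_{s'}\nu_{s'}|\le L_\nu|s-s'|.$$

**N3.** $|\check s(s)-\bar s(\hat\theta(s))|^2\le\tau_0+\tau_1|h(s)|^2$ for all $s$, where $\lambda_M\sqrt{\tau_1}<\lambda_m$.

Gruffaz et al. also require higher differentiability, small $\tau_0$, and that $V$ be bounded below with a Lipschitz gradient. Our upper bounds do not need these conditions, and the instances in Theorem 1 and Proposition 2 satisfy them.

## 3 LOWER BOUNDS

An *instance* consists of a model, its kernels and an initial state. Call it *standard* if H1–H2 and N1–N3 hold with
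$$\lambda_m=\lambda_M=1,\qquad\sigma=L_\nu=20,\qquad\tau_0=\tau_1=0,\qquad|h(s_0)|\le20 .$$

**Theorem 1.** *There is an absolute constant $c\in(0,1)$ such that the following hold for all $n$, all deterministic $1\ge\gamma_1\ge\dots\ge\gamma_n>0$, and all $\varepsilon\in(0,c]$.*

*(I) If $\sum_{k\le n}\gamma_k\mathbf 1\{\gamma_k<\varepsilon^2\}\le c/\varepsilon$, some standard instance has $\min_{k\le n}|h(s_k)|\ge c\varepsilon$ with probability at least $9/10$.*

*(II) If $\sum_{k\le n}\gamma_k\mathbf 1\{\gamma_k<\varepsilon^{3/2}\}\le c/\varepsilon$, some standard instance with $d=4$ has $|h|\ge c\varepsilon$ on the whole convex hull of $s_0,\dots,s_n$, almost surely.*

*In particular, for every such schedule, (I) applies with $\varepsilon=cn^{-1/3}$ and (II) applies with $\varepsilon=cn^{-2/5}$.*

The proof is in Appendix A. Both models contain a circular ridge of the likelihood with slope of order $\varepsilon$, which takes time of order $1/\varepsilon$ to climb. The task is to make the large early steps useless.

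In (II), a transverse direction has curvature $\sqrt\varepsilon$. Noise sustains a displacement of order $\sqrt\varepsilon$ in that direction as long as $\gamma_k\gtrsim\varepsilon^{3/2}$, and this displacement cancels the slope through a cubic coupling. Averaging can remove the displacement, but then the slope returns.

The sampler in (II) is tailored to the schedule. The one in (I) draws some coordinates exactly from the posterior and integrates out the others. One obstruction already appears with fully exact sampling.

**Proposition 2.** *For every schedule as in Theorem 1, some standard instance using exact posterior draws has $\min_{k\le n}|h(s_k)|^2\ge\gamma_n/200$ with probability at least $9/10$. Its dimension depends on $n$ and $\gamma_n$.*

This is an EM version of the high-dimensional quadratic example of Drori and Shamir (2020). For $\gamma_k\propto k^{-1/2}$, it rules out a dimension-free rate $\log n/n$ even with a perfect sampler.

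## 4 NON-ASYMPTOTIC UPPER BOUNDS

Here and in Appendix B, the constants $c,C$ depend only on $\lambda_m,\lambda_M,\sigma,L_\nu,\tau_1$, an upper bound on $|h(s_0)|$, and the parameters $a,\gamma_1$ below. The exponent $\ell$ depends only on $\lambda_M\sigma^2$. None of them depends on $d$.

### 4.1 Near-Critical Values of the Likelihood

The classical analysis lets the algorithm descend slowly through the entire range of $V$. In fact, slow descent is possible only on a very small set of values.

**Theorem 3.** *Assume H1–H2 and N1, and fix $u_1>0$. For $0<u\le u_1$, the set $\{V(s):|h(s)|\le u\}$ can be covered by $C\log^\ell(e+1/u)$ intervals of length $u$, where $C$ may also depend on $u_1$.*

The proof is in Appendix B.2. This is a quantitative Sard theorem in the sense of Yomdin (1983), whose version was applied to biased algorithms by Tadić and Doucet (2017). Two features of EM remove the dependence on dimension. First, H1–H2 and N1 force the likelihood to be analytic with uniform bounds. Second, the posterior covariance has trace at most $\sigma^2$, so only boundedly many directions can be flat.

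### 4.2 Main Result

**Theorem 4.** *Assume H1–H2 and N1–N3. Let $\gamma_k=\gamma_1k^{-a}$ with $\gamma_1\in(0,1]$ and $a\in(0,1)$. Let $n\ge3$, $\delta\in(0,1)$ and $L=\log(n/\delta)$. With probability at least $1-\delta$:*

*(I)* $\displaystyle\ \min_{k\le n}|h(s_k)|^2\le C\Big(\frac{L}{n^{a}}+\frac{\log^{2\ell}n}{n^{2-2a}}+\tau_0\Big)$.

*(II) If $\tau_1=0$, then* $\displaystyle\ \min_{i<j\le n}|h(\hat s_{i,j})|^2\le C\Big(\frac{L^4}{n^{4a/3}}+\frac{\log^{2\ell}n}{n^{2-2a}}+\tau_0\Big)$.

The proof is in Appendix B.3. Taking $a=2/3$ in (I) and $a=3/5$ in (II) matches Theorem 1. Given the constants and $\tau_0$, a suitable window in (II) can be recognized from the iterates alone, without evaluating $h$.

Every term is necessary up to logarithms. For the first terms, take $\varepsilon\asymp n^{-a/2}$ or $\varepsilon\asymp n^{-2a/3}$ in Theorem 1, so that the relevant sum is empty. For the second, take $\varepsilon\asymp n^{a-1}$. Appendix A.1 gives an example with $|h|^2\equiv\tau_0$ along the trajectory, for any $\tau_0\le1$. A floor linear in $\tau_0$ is familiar from biased gradient descent (Ajalloeian and Stich, 2020).

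**Corollary 5.** *Under H1–H2 and N1, exact EM, $s_{k+1}=s_k+h(s_k)$, satisfies $\min_{k\le n}|h(s_k)|^2\le Cn^{-2}\log^{2\ell}n$ for $n\ge3$. For each $n$, some standard instance makes this minimum at least $cn^{-2}$.*

The proof is in Appendix B.4.

## 5 DISCUSSIONS

Under the assumptions of Gruffaz et al. (2024), the exponent $1/2$ can be raised to $2/3$ by changing the schedule, and to $4/5$ by also averaging. Neither exponent can be exceeded with deterministic nonincreasing stepsizes.

These results concern exponents. The constant in Theorem 3 grows exponentially with $\sigma$, so the classical bound may be better at moderate $n$. The lower bounds apply to the SAEM recursion, and their instances depend on the horizon and the schedule. We do not know whether the optimal exponents are larger when the sampler is required to be exact, or to be a Langevin kernel.

## A PROOFS OF THE LOWER BOUNDS

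All constants in this appendix are absolute. Two devices are borrowed from Drori and Shamir (2020): noise orthogonal to the current position, and an initial point chosen by the intermediate value theorem.

### A.1 Auxiliary Constructions

**Models.** Let $\mu$ be a bounded probability density supported in the centered ball $B$ of radius $10$ in $\mathbb R^d$. Let $Z\sim\mathcal N(\theta,I)$, and let $Y\in\{0,1\}$ satisfy
$$\mathbb P(Y=1|Z=z)=c_\mu\,\mu(z)e^{|z|^2/2},$$
with $c_\mu>0$ small enough. Put $S(0,z)=z$, let $S(1,z)$ be the projection of $z$ onto $B$, and observe $y=1$. The projection changes $z$ only where $p(1,z|\theta)=0$. Hence H1–H2 and N1 hold with $\hat\theta(s)=s$, $A=I$ and $\sigma=20$, and
$$h(s)=\nabla\Lambda(s)-s,\qquad V(s)=\tfrac12|s|^2-\Lambda(s)+\text{const},\qquad\Lambda(s)=\log\int e^{s\cdot z}\mu(z)\,dz .$$
The function $V$ is analytic and bounded below, and its gradient is $100$-Lipschitz.

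Suppose each kernel $\Pi_s$ has a unique stationary law and satisfies $\Pi_sS\equiv\nabla\Lambda(s)$. Then $\nu_s=S-\nabla\Lambda(s)$ solves the Poisson equation with $\Pi_s\nu_s=0$, so the instance is standard whenever $s_0\in B$. All kernels in A.2–A.4 are of this kind.

**The bias floor.** If $\mu$ is uniform on the centered ball of radius $1/2$, then $\nabla\Lambda(0)=0$ and $0\preceq\nabla^2\Lambda\preceq I/4$. Therefore
$$|h(s)|\ge3|s|/4.\tag{1}$$
For $\tau_0\le1$, choose $s_0$ with $|h(s_0)|^2=\tau_0$, and let the sampler return $\nabla\Lambda(s)-h(s_0)$. Its squared bias is $\tau_0$, and the iterates stay at $s_0$.

**The ridge.** Let $X$ be uniform on the centered disc of radius $3$, with log-Laplace transform $\Lambda_0$. Then $\nabla\Lambda_0(w)=m(|w|)w/|w|$, where $m$ is increasing, $m(0)=0$, $m'(0)=9/4$ and $m<3$. Fix $0<\rho_0<\rho<3$ with $m(\rho_0)>\rho_0$ and $m(\rho)=\rho$.

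Let $X'$ be independent of $X$ and uniform on a centered ball of radius at most $2$ in $\mathbb R$ or $\mathbb R^2$, with log-Laplace transform $\Lambda_1$. Given a function $\chi$ on that ball with $|\chi|\le1/2$, let $\mu$ have density $1+\chi(x')x_2/3$ with respect to the law of $(X',X)$. Write $s=(v,w)$ and let $\alpha(w)$ be the polar angle of $w$. Then
$$\Lambda(v,w)=\Lambda_1(v)+\Lambda_0(w)+\log(1+g(v)f(w)),$$
$$g(v)=\frac{\mathbb E[\chi(X')e^{v\cdot X'}]}{\mathbb E e^{v\cdot X'}},\qquad f(w)=\tfrac13m(|w|)\sin\alpha(w).$$
The two blocks of the mean field are
$$h_v=\nabla\Lambda_1(v)-v+\frac{f\nabla g}{1+gf},\qquad h_w=(m(|w|)-|w|)\frac w{|w|}+\frac{g\nabla f}{1+gf}.\tag{2}$$
Set $\mathsf A=\{w:\rho_0\le|w|\le3,\ 0\le\alpha(w)\le\pi/4\}$ and $w_0=(\rho,0)$. Note that $0\le f\le1$ on $\operatorname{conv}\mathsf A$ and $f(w_0)=0$.

**Lemma 6.** *Suppose $0\le g(v)\le c$.*

*(a) If $w\in\operatorname{conv}\mathsf A$, then $|h_w(v,w)|\ge cg(v)$.*

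*(b) If $w\in\mathsf A$ and $w'=w+\gamma h_w(v,w)$ with $0<\gamma\le1$, then $\rho_0\le|w'|\le3$ and $0\le\alpha(w')-\alpha(w)\le C\gamma g(v)$.*

*Proof.* The angular component of $h_w$ is
$$\frac{g\,m(|w|)\cos\alpha(w)}{3|w|(1+gf)}.$$
On $\operatorname{conv}\mathsf A$ we have $|w|\ge\rho_0/\sqrt2$, so this component lies in $[cg,Cg]$. This proves (a).

In (b), $w'$ is a convex combination of $w$ and a posterior mean of $X$, so $|w'|\le3$. Since $|\nabla f|\le3$, the component of $w'$ along $w$ is at least $(1-\gamma)\rho_0+\gamma(m(\rho_0)-3g)\ge\rho_0$. Its angular component lies in $[0,C\gamma g]$. ∎

### A.2 Proof of Proposition 2

Take $\mu$ uniform on the centered ball of radius $1/2$, and $|s_0|=1/2$. The iterates stay in this ball, so each posterior has density at most $e^{1/2}$ with respect to $\mu$.

Put $b=\sqrt{\gamma_n}/10$. Under $\mu$, for any unit vector $\mathbf e$,
$$\mathbb P(|Z|^2<1/8)=2^{-d/2},\qquad\mathbb P(|\mathbf e\cdot Z|>b)\le(4db^2)^{-1}.$$
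For $d$ large, with probability at least $9/10$, we thus have $|Z_{k+1}|^2\ge1/8$ and $|s_k\cdot Z_{k+1}|\le b|s_k|$ for all $k<n$. On this event, writing $\gamma=\gamma_{k+1}$,
$$|s_{k+1}|^2\ge\big((1-\gamma)|s_k|-\gamma b\big)^2+\gamma^2(1/8-b^2).$$
Suppose $|s_k|\ge b$. If $\gamma\le1/2$, the right side is at least $(1-4\gamma)b^2+\gamma^2/8\ge b^2$, because $\gamma\ge100b^2$. If $\gamma>1/2$, the last term alone exceeds $b^2$. By induction $|s_k|\ge b$ for all $k\le n$, and (1) concludes. ∎

### A.3 Proof of Theorem 1(I)

In the ridge model, take $X'$ uniform on $[-2,2]$ and $\chi(x')=\varepsilon x'/2$. Then $g=\varepsilon\Lambda_1'/2$ is increasing, and $0\le g(v)\le\varepsilon\min(1,2v)$ for $v\ge0$. Since $\Lambda_1''(0)=4/3$, there is $v_*\in(0,2)$ with $\Lambda_1'(v)\ge7v/6$ on $[0,v_*]$. Let the sampler return the posterior mean, so that $s_{k+1}=s_k+\gamma_{k+1}h(s_k)$.

Let $n_0$ be the number of indices $k$ with $\gamma_k\ge\varepsilon^2$, and start at $(v_0,w_0)$. The quantity $\max_{k\le n_0}v_k$ is continuous in $v_0$. It vanishes at $v_0=0$, because $h(0,w_0)=0$, and it is at least $v_*$ at $v_0=v_*$. Choose $v_0\in[0,v_*]$ so that it equals $v_*$.

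For $k<n_0$, if $w_k\in\mathsf A$ and $v_k\ge0$, then (2) and Lemma 6(b) give
$$v_{k+1}-v_k\ge\gamma_{k+1}v_k/6,\qquad0\le\alpha(w_{k+1})-\alpha(w_k)\le C\varepsilon(v_{k+1}-v_k).$$
By induction, for $k\le n_0$ the sequence $v_k$ is nondecreasing, $\alpha(w_k)\le C\varepsilon$, and $w_k\in\mathsf A$. In particular $v_{n_0}=v_*$.

For $k\ge n_0$, if $v_k\ge v_*$ and $w_k\in\mathsf A$, then
$$v_{k+1}\ge(1-\gamma_{k+1})v_k+\gamma_{k+1}\Lambda_1'(v_k)\ge v_*,$$
and the angle grows by at most $C\varepsilon\gamma_{k+1}$. The hypothesis keeps the total angle below $\pi/4$. Hence $v_k\ge v_*$ and $w_k\in\mathsf A$ for $n_0\le k\le n$, and Lemma 6(a) gives $|h(s_k)|\ge c\varepsilon$ for these $k$.

If $n_0\ge1$, take the product of this $\mu$ and its sampler with those of Proposition 2 for horizon $n_0$. The blocks evolve separately, and the new block gives $|h(s_k)|^2\ge\gamma_{n_0}/200\ge\varepsilon^2/200$ for all $k\le n_0$, with probability at least $9/10$. ∎

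### A.4 Proof of Theorem 1(II)

**The model.** Take $X'$ uniform on the centered disc of radius $R$, where $R^2=4(1-\sqrt\varepsilon)$, and set
$$\chi(x')=\varepsilon+\frac14-\frac{|x'|^2}{2R^2}.$$
Both $\Lambda_1$ and $g$ are radial. Since $|X'|^2$ is uniform on $[0,R^2]$, Taylor expansion gives, uniformly for small $\varepsilon$,
$$\nabla\Lambda_1(v)=\big(1-\sqrt\varepsilon+O(|v|^2)\big)v,\qquad g(0)=\varepsilon,\qquad\nabla g(v)=-\Big(\frac{R^2}{48}+O(|v|^2)\Big)v .$$
So $g$ decreases from $\varepsilon$ to $0$ as $|v|$ goes from $0$ to some $r$ with $\varepsilon\le r^2\le C\varepsilon$.

On the convex set $\mathsf D=\{|v|\le r\}\times\operatorname{conv}\mathsf A$, equation (2) gives $h_v=-\omega(v,w)v$, where
$$\omega=\sqrt\varepsilon+O(\varepsilon)+\Big(\frac{R^2}{48}+O(\varepsilon)\Big)\frac f{1+gf}\ \in\ [\sqrt\varepsilon/2,\,1].$$
If $|v|^2\ge\varepsilon$, then $|h_v|\ge\varepsilon/2$. Otherwise $g(v)\ge\varepsilon/2$, and Lemma 6(a) applies. Thus
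$$|h|\ge c\varepsilon\quad\text{on }\mathsf D.\tag{3}$$
It remains to keep the iterates in $\mathsf D$.

**The sampler.** On the circle $\mathsf C=\{|v|=r\}\times\{w_0\}$ we have $f=g=0$. Hence $h=(-\omega_0v,0)$ there, for a constant $0<\omega_0\le2\sqrt\varepsilon$. Define
$$b_k^2=r^2\Big(\frac{2\omega_0}{\gamma_k}-\omega_0^2\Big)\mathbf 1\{\gamma_k\ge K\varepsilon^{3/2}\},$$
where the absolute constant $K\ge1$ is large enough that $b_k\le1$. Let $v^\perp$ be the rotation of $v$ by $\pi/2$. With a fresh fair sign, put
$$Z_{k+1}=\nabla\Lambda(s_k)\pm b_{k+1}\big(v_k^\perp/|v_k|,\,0\big),$$
reading the noise as zero if $v_k=0$. This point lies in $B$ and has conditional mean $\nabla\Lambda(s_k)$.

To make the kernel time-homogeneous, add to the latent variable an independent uniform coordinate $U\in(0,1)$ that does not enter $S$. The kernel reads $j=\lceil nU\rceil$, uses the amplitude $b_j$, and sets $U$ to $(j+\frac12)/n$ modulo $1$. For fixed $s$, the counter runs through a single cycle, and the law of the next state depends only on the counter. The stationary law is therefore unique. Start with $U=1/(2n)$ and $s_0\in\mathsf C$.

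**The trajectory.** If $s_k\in\mathsf C$ and $\gamma_{k+1}\ge K\varepsilon^{3/2}$, then $w_{k+1}=w_0$ and, for either sign,
$$|v_{k+1}|^2=(1-\gamma_{k+1}\omega_0)^2r^2+\gamma_{k+1}^2b_{k+1}^2=r^2 .$$
So the iterates stay on $\mathsf C$ until the stepsize falls below $K\varepsilon^{3/2}$.

After that there is no noise. While $|v_k|\le r$ and $w_k\in\mathsf A$, we have $|v_{k+1}|=(1-\gamma_{k+1}\omega)|v_k|\le r$, and Lemma 6(b) bounds the increase of the angle by $C\varepsilon\gamma_{k+1}$. All iterates therefore lie in $\mathsf D$, provided
$$\sum_{k\le n}\gamma_k\mathbf 1\{\gamma_k<K\varepsilon^{3/2}\}\le c/\varepsilon .$$
Apply this construction with $K^{-2/3}\varepsilon$ in place of $\varepsilon$. The claim follows from (3) and the convexity of $\mathsf D$. ∎

## B PROOFS OF THE UPPER BOUNDS

### B.1 Auxiliary Lemmas

Derivatives are measured in Euclidean operator norm. Define $G(s)=\mathcal L(s,\hat\theta(s))$ and
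$$\Psi(\vartheta)=\log\iint p_0(y',z)e^{\vartheta\cdot S(y',z)}\,dy'\,dz,\qquad\Lambda(\vartheta)=\log\int p_0(y,z)e^{\vartheta\cdot S(z)}dz,\qquad W=\Psi-\Lambda .$$

**Lemma 7.** *Assume H1–H2 and N1.*

*(a) $\nabla G$ is a diffeomorphism of $\mathbb R^d$ with derivative $A$ and inverse $\nabla\Psi$. Moreover,*
$$V=W\circ\nabla G,\qquad\nabla W\circ\nabla G=-h,\qquad\nabla V=-Ah,\qquad\operatorname{tr}\nabla^2\Lambda\le\sigma^2 .$$

*(b) Around each real point, $\Psi$ and $\Lambda$ extend holomorphically to a complex ball of radius $c$, on which their derivatives of orders $2,3,4$ are bounded by $C$.*

*(c) The first two derivatives of $A$ and $h$ are bounded by $C$, and $\|D^2V\|+\|D^3V\|\le C(1+|h|)$.*

*Proof.* The first-order condition for $\hat\theta$ gives $\nabla G=\phi\circ\hat\theta$, and differentiating that condition gives $\nabla^2G=A$. By H2, $\nabla G$ is a diffeomorphism of $\mathbb R^d$, so $\phi$ is onto. Normalization in H1 gives $\psi=\Psi\circ\phi$. Hence $\Psi$ is finite everywhere and $\nabla G(s)$ maximizes $s\cdot\vartheta-\Psi(\vartheta)$, so $\nabla\Psi(\nabla G(s))=s$. The remaining statements in (a) follow because $\nabla\Lambda$ and $\nabla^2\Lambda$ are the posterior mean and covariance of $S$.

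For (b), let $F$ be $\Psi$ or $\Lambda$, and let $X$ be the centered statistic under the corresponding law with natural parameter $\vartheta$. Since $\nabla^2F\preceq CI$, for real $u$,
$$\log\mathbb Ee^{u\cdot X}=F(\vartheta+u)-F(\vartheta)-u\cdot\nabla F(\vartheta)\le C|u|^2 .$$
Let $\zeta=\varrho(u+\mathrm iu')$ with $|u|,|u'|\le1$ and $0\le\varrho\le1$. Convexity and Cauchy–Schwarz give
$$|\mathbb Ee^{\zeta\cdot X}-1|\le\varrho\,\mathbb Ee^{|u\cdot X|+|u'\cdot X|}\le C\varrho .$$
So $\log\mathbb Ee^{\zeta\cdot X}$ is holomorphic and bounded by $1$ on a ball of radius $c$. Cauchy's estimates on complex lines and polarization give (b) on a smaller ball.

Part (c) follows from $A=(\nabla^2\Psi\circ\nabla G)^{-1}$, $h=\nabla\Lambda\circ\nabla G-\mathrm{Id}$ and $\nabla V=-Ah$. ∎

The next lemma is a form of Yomdin's theorem for polynomials. We prove it by selecting one point on each level set, in the spirit of D'Acunto and Kurdyka (2006).

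We use two standard facts (Basu et al., 2006). First, a subset of $\mathbb R$ defined by a first-order formula with a fixed number of variables and polynomials, of degree at most $D$, has a number of connected components bounded by a polynomial in $D$, uniformly in the coefficients. Second, a semialgebraic function of one variable is $C^1$ off a finite set.

**Lemma 8.** *Let $Q$ be a polynomial of degree at most $D$ on $\mathbb R^k$, with $D\ge2$, and let $u>0$. Then $Q(\{|x|\le1,\ |\nabla Q(x)|\le u\})$ is covered by $C_kD^{\ell_k}$ intervals of length $u$, where $C_k,\ell_k$ depend only on $k$.*

*Proof.* Call this image $J$. For $v\in J$, let $x(v)$ be the lexicographically smallest point of the compact set $\{|x|\le1,\ |\nabla Q|\le u,\ Q=v\}$. By the first fact, $J$ and each set $\{v\in J:x_i(v)=b\}$ have at most $M$ components, with $M$ polynomial in $D$.

Off a finite set, $1=\nabla Q(x(v))\cdot x'(v)\le u\sum_i|x_i'(v)|$. A solution of $x_i(v)=b$ with $x_i'(v)\neq0$ is isolated, so the area formula gives
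$$\int_J|x_i'|\,dv=\int_{-1}^1\#\{v:x_i(v)=b,\ x_i'(v)\ne0\}\,db\le2M .$$
Thus $J$ has measure at most $2kMu$ and at most $M$ components. It is covered by $(2k+1)M$ intervals of length $u$. ∎

### B.2 Proof of Theorem 3

Put $\mathsf T=\{\vartheta:|\nabla W(\vartheta)|\le u\}=\nabla G(\{|h|\le u\})$. By Lemma 7(a), we must cover $W(\mathsf T)$.

Any two posterior means differ by at most $\sigma$, so $\mathsf T$ has diameter at most $R=\lambda_M(\sigma+2u_1)$. Since $\nabla^2W$ is bounded, $W(\mathsf T)$ has diameter at most $C$. We may therefore assume that $u$ is below a small constant.

**Step 1: local reduction of dimension.** Fix $\vartheta_0\in\mathsf T$. Let $E$ be spanned by the eigenvectors of $\nabla^2\Lambda(\vartheta_0)$ with eigenvalue above $1/(2\lambda_M)$. The trace bound gives $\dim E\le2\lambda_M\sigma^2$. Let $P$ be the orthogonal projection onto $E^\perp$. Since $\nabla^2\Psi\succeq I/\lambda_M$,
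$$H_0=P\nabla^2W(\vartheta_0)|_{E^\perp}\succeq I/(2\lambda_M).$$

For $x$ and $w$ in the complexifications of $E$ and $E^\perp$, with $|x|\le\varrho_1$ and $|w|\le\varrho_2$, consider the map
$$w\longmapsto w-H_0^{-1}P\nabla W(\vartheta_0+x+w).\tag{4}$$
By Lemma 7(b), its derivative has norm at most $C(\varrho_1+\varrho_2)$, and its value at $0$ has norm at most $C(u+\varrho_1)$. Choose a small constant $\varrho_2\le1$, and then a smaller constant $\varrho_1$. For small $u$, (4) is a $\frac12$-contraction of the ball $|w|\le\varrho_2$. Its fixed point $w(x)$ is holomorphic in $x$ and real for real $x$.

The function $F(x)=W(\vartheta_0+x+w(x))-W(\vartheta_0)$ is holomorphic and bounded by $C$ on $|x|<\varrho_1$. Its gradient is $(I-P)\nabla W(\vartheta_0+x+w(x))$.

Let $\vartheta=\vartheta_0+x+w\in\mathsf T$ satisfy $|\vartheta-\vartheta_0|\le\varrho_1/4$. The map (4) moves $w$ by at most $Cu$, so $|w-w(x)|\le Cu$. Consequently
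$$|\nabla F(x)|\le Cu,\qquad|W(\vartheta)-W(\vartheta_0)-F(x)|\le Cu .$$
By Cauchy's estimates, the Taylor polynomial of $F$ of degree $D=\lceil\log_2(1/u)\rceil$ approximates $F$ and $\nabla F$ within $C2^{-D}\le Cu$ on $|x|\le\varrho_1/4$. Lemma 8 now covers the values of $W$ on $\mathsf T\cap\{|\vartheta-\vartheta_0|\le\varrho_1/4\}$ by $C\log^\ell(1/u)$ intervals of length $u$. If $E=\{0\}$, this conclusion is immediate.

**Step 2: boundedly many balls suffice.** We combine Maurey's sampling argument with a change of measure. Let $\vartheta_1,\dots,\vartheta_N\in\mathsf T$ be more than $\varrho_1/4$ apart, and put $\varrho=\varrho_1/(16\lambda_M)$. The points $\nabla\Psi(\vartheta_i)$ are more than $4\varrho$ apart. For $u\le\varrho$, the posterior means $\nabla\Lambda(\vartheta_i)$ are thus more than $2\varrho$ apart.

Let $\pi_i$ be the posterior at $\vartheta_i$, and put $M=\lceil2\sigma^2/\varrho^2\rceil$. Consider the event that the mean of $S$ over $M$ draws lies within $\varrho$ of $\nabla\Lambda(\vartheta_i)$. These events are disjoint, and by Chebyshev's inequality the $i$th has $\pi_i^{\otimes M}$-probability at least $1/2$.

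By Jensen's inequality and N1,
$$\frac{d\pi_i}{d\pi_1}\le e^{(\vartheta_i-\vartheta_1)\cdot(S-\nabla\Lambda(\vartheta_1))}\le e^{\sigma R}.$$
Each event therefore has $\pi_1^{\otimes M}$-probability at least $e^{-M\sigma R}/2$, so $N\le2e^{M\sigma R}$. Apply Step 1 around each point of a maximal separated set. ∎

### B.3 Proof of Theorem 4

Put $n_1=\lfloor n/2\rfloor$, $\gamma=\gamma_{n_1+1}\le Cn^{-a}$ and $T=t_{n_1,n}\ge cn^{1-a}$. All indices below lie in $[n_1,n]$.

**Reduction to martingale noise.** We use the usual Poisson decomposition, as in Karimi et al. (2019). Define
$$R_k=\Pi_{s_k}\nu_{s_k}(Z_k),\qquad\xi_{k+1}=\nu_{s_k}(Z_{k+1})-R_k,\qquad x_k=s_k+\gamma_{k+1}R_k .$$
The $\xi_k$ are martingale differences bounded by $2L_\nu$, and $|x_k-s_k|\le C\gamma$. The $s_k$ lie in the convex hull of $s_0$ and the range of $S$. So all $s_k,x_k$ lie in a ball of radius $C$, on which $h$ and the derivatives in Lemma 7(c) are bounded by $C$.

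By N2,
$$S(Z_{k+1})-\check s(s_k)=\xi_{k+1}+R_k-R_{k+1}+O(\gamma_{k+1}).$$
Since $|\gamma_{k+2}-\gamma_{k+1}|\le C\gamma_{k+1}^2$, we obtain $|x_{k+1}-x_k|\le C\gamma_{k+1}$ and
$$x_{k+1}=x_k+\gamma_{k+1}\big(h(x_k)+\xi_{k+1}+b_k\big),\qquad|b_k|\le\sqrt{\tau_0}+\sqrt{\tau_1}|h(x_k)|+C\gamma.\tag{5}$$
As $h$ is Lipschitz, it suffices to prove the theorem for the $x_k$.

**Concentration.** Fix $i<j$, and let sums run over $i\le k<j$. Take adapted matrices $M_k$ with deterministic bounds $\|M_k\|\le m_k$, adapted vectors $g_k$, and a constant $c_0>0$. Each of the following fails with probability at most $\delta/(10n^2)$:
$$\Big|\sum\gamma_{k+1}M_k\xi_{k+1}\Big|^2\le C\gamma L\sum\gamma_{k+1}m_k^2,\tag{6}$$
$$\sum\gamma_{k+1}g_k\cdot\xi_{k+1}\le c_0\sum\gamma_{k+1}|g_k|^2+C\gamma L/c_0.\tag{7}$$
Inequality (6) follows from Pinelis (1994, Theorem 3.5): Hilbert-space martingale differences with $|D_k|\le d_k$ satisfy $\mathbb P(|\sum D_k|\ge x)\le2\exp(-x^2/(2\sum d_k^2))$. For (7), Hoeffding's lemma gives
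$$\mathbb E\exp\Big(\lambda\sum\gamma_{k+1}g_k\cdot\xi_{k+1}-C\lambda^2\sum\gamma_{k+1}^2|g_k|^2\Big)\le1,$$
and we apply Markov's inequality with $\lambda=c_0/(C\gamma)$.

We use fewer than ten such inequalities for each pair $(i,j)$. We work on the event, of probability at least $1-\delta$, where they hold for all pairs.

#### Proof of (I)

Let $\varepsilon=K(\sqrt{\tau_0}+\sqrt{\gamma L}+T^{-1}\log^\ell n)$ with $K$ large, and suppose that $|h(x_k)|\ge\varepsilon$ for all $k$. By (5), $\nabla V=-Ah$ and $\lambda_M\sqrt{\tau_1}<\lambda_m$,
$$V(x_{k+1})-V(x_k)\le-c\gamma_{k+1}|h(x_k)|^2+\gamma_{k+1}\nabla V(x_k)\cdot\xi_{k+1}.$$
Here the choice of $\varepsilon$ absorbs the terms in $\sqrt{\tau_0}$ and $\gamma$. Summing and applying (7) gives, for all $i<j$,
$$\sum_{k=i}^{j-1}\gamma_{k+1}|h(x_k)|^2\le C\big(|V(x_i)-V(x_j)|+\gamma L\big).\tag{8}$$

Fix $u\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ and consider the indices $k<n$ with $|h(x_k)|\in[u,2u)$. Only levels $1/n\le u\le C$ occur. By Theorem 3, these indices split into $C\log^\ell n$ classes, within each of which $V(x_k)$ varies by at most $2u$.

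Apply (8) between the first and last indices of a class. Since $\gamma L\le u^2\le Cu$, the sum of $\gamma_{k+1}$ over the class is at most $C/u+\gamma\le C/u$. Summing over classes and levels gives $T\le C\varepsilon^{-1}\log^\ell n$, with $C$ independent of $K$. This is false for large $K$. ∎

#### Proof of (II)

We use exit times from small balls and split the Hessian by sign, following Fang et al. (2019). We keep track of the speed of each exit, so that Theorem 3 can be applied at every scale.

Let $\kappa>0$ be a small constant, and set
$$\varepsilon=K\big(\sqrt{\tau_0}+\gamma^{2/3}L^2+T^{-1}\log^\ell n\big),\qquad r=\kappa\sqrt\varepsilon,\qquad t_*=r/\varepsilon .$$
The constants $c,C$ below do not depend on $\kappa$ or $K$. We fix $\kappa$ first, and then take $K$ large enough that $\sqrt{\tau_0}\le r^2$ and $\gamma L^3\le r^3$. Since $h$ is bounded along the iterates and their averages, we may assume $\varepsilon\le\kappa^2$. Then $r\le\kappa^2$, $t_*\ge1$ and $|b_k|\le Cr^2$.

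Starting from $n_1$, divide the indices into consecutive *epochs*. An epoch starting at $i$ ends at the first $j>i$ with $|x_j-x_i|\ge r$ or $t_{i,j}\ge t_*$. Call $t=t_{i,j}$ its duration and $u=r/t$ its speed. Throughout the epoch $|x_k-x_i|\le2r$. Also $t\le2t_*$, which gives
$$r^2\le2\kappa^2u,\qquad\gamma L^3\le r^3\le2\kappa^2ru,\qquad\sqrt{\gamma tL}\le2\kappa r/L.\tag{9}$$

**Step 1: the speed controls the mean field.** Let $\hat x=t^{-1}\sum\gamma_{k+1}x_k$ be the average over the epoch. Since $D^2h$ is bounded,
$$t^{-1}\sum\gamma_{k+1}h(x_k)=h(\hat x)+O(r^2).$$
Summing (5) and using (6) and (9), we get
$$|h(\hat x)|\le2r/t+Cr^2+C\sqrt{\gamma tL}/t\le Cu.\tag{10}$$
It follows that $|\nabla V|\le C(u+r)$ within distance $2r$ of $x_i$, and hence
$$|V(x_i)-V(\hat x)|\le Cu.\tag{11}$$
If some epoch has $t\ge t_*$, then $u\le\varepsilon$, and (10) proves the theorem. We show that such an epoch exists.

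**Step 2: an epoch with $t<t_*$ decreases $V$.** We claim that
$$V(x_j)\le V(x_i)-cru.\tag{12}$$

Put $A_0=A(x_i)$, $\tilde x_k=A_0^{1/2}(x_k-x_i)$ and $\zeta_k=A_0^{1/2}\xi_k$. Let $q$ be the second-order Taylor polynomial at $0$ of $x\mapsto V(x_i+A_0^{-1/2}x)-V(x_i)$, and let $H=\nabla^2q$. Using $h=-A^{-1}\nabla V$, Lemma 7(c) and the gradient bound of Step 1, we can write (5) as
$$\tilde x_{k+1}=\tilde x_k+\gamma_{k+1}\big(-\nabla q(\tilde x_k)+e_k+\zeta_{k+1}\big),\qquad|e_k|\le C(ru+r^2)\le C\kappa^2u .$$

Let $P_+$ project onto the positive eigenspaces of $H$, and let $P_-=I-P_+$. Separate the response to the noise in the positive directions by setting
$$o_i=0,\qquad o_{k+1}=(I-\gamma_{k+1}H)o_k+\gamma_{k+1}P_+\zeta_{k+1},\qquad p_k=\tilde x_k-o_k,\qquad g_k=\nabla q(p_k).$$
For each deterministic $i$, these processes are defined and adapted for all $k\ge i$, so (6) and (7) apply to them. We have
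$$p_{k+1}=p_k+\gamma_{k+1}(-g_k+e_k+P_-\zeta_{k+1}).\tag{13}$$

*The response is small.* Let $\Phi_k=P_+\prod_{l=k}^{j-1}(I-\gamma_{l+1}H)$. As $\|H\|\le C$ and $\gamma$ is small, $\|\Phi_k\|\le1$ and
$$\|(HP_+)^{1/2}\Phi_k\|^2\le\|H\Phi_k\|\le\frac C{1+t_{k,j}},\qquad\sum_{k=i}^{j-1}\frac{\gamma_{k+1}}{1+t_{k+1,j}}\le CL,\tag{14}$$
where $t_{j,j}=0$. Since $o_j=\sum\gamma_{k+1}\Phi_{k+1}\zeta_{k+1}$, inequalities (6), (9) and (14) yield
$$|o_j|+\Big|\sum\gamma_{k+1}P_-\zeta_{k+1}\Big|\le\frac{C\kappa r}L,\qquad o_j\cdot Ho_j\le C\gamma L^2\le C\kappa^2ru.\tag{15}$$

*An exit dissipates energy.* Put $\mathcal E=\sum\gamma_{k+1}|g_k|^2$. Because $t<t_*$, the epoch ended by an exit, so $|\tilde x_j|\ge\sqrt{\lambda_m}\,r$. For small $\kappa$, (13) and (15) then force $\sum\gamma_{k+1}|g_k|\ge cr$. By Cauchy–Schwarz,
$$\mathcal E\ge cr^2/t=cru.\tag{16}$$

Since $H$ is nonpositive on the range of $P_-$, the noise in (13) can be dropped from the second-order term of an upper bound for $q$. Thus
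$$q(p_{k+1})-q(p_k)\le-\tfrac12\gamma_{k+1}|g_k|^2+C\gamma_{k+1}|e_k|^2+\gamma_{k+1}g_k\cdot P_-\zeta_{k+1}.$$
Summing, and using (7), (9) and $u^2t=ru$, gives
$$q(p_j)\le-\mathcal E/4+C\kappa^2ru.\tag{17}$$

*The cross term is small.* By (13),
$$P_+g_{k+1}=(I-\gamma_{k+1}H)P_+g_k+\gamma_{k+1}HP_+e_k .$$
Iterate this from an index $k\in[i,j)$ with $|g_k|^2\le\mathcal E/t$. By (14), $|P_+g_j|\le\sqrt{\mathcal E/t}+C\kappa^2uL$. Since $o_j$ lies in the range of $P_+$, (15) gives
$$|g_j\cdot o_j|\le C\kappa r\sqrt{\mathcal E/t}+C\kappa^3ru\le\mathcal E/8+C\kappa^2ru .$$

Combining this with (15), (17) and Taylor's formula,
$$V(x_j)-V(x_i)\le q(p_j)+g_j\cdot o_j+\tfrac12o_j\cdot Ho_j+Cr^3\le-\mathcal E/8+C\kappa^2ru .$$
By (16), this proves (12) for small $\kappa$.

**Step 3: counting epochs.** Suppose that every epoch completed by index $n$ has $t<t_*$. By (12), $V$ decreases along the starting points of the epochs. All speeds exceed $\varepsilon$, and they are at most $C$ because $|x_{k+1}-x_k|\le C\gamma_{k+1}$.

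Fix $U\in\{\varepsilon,2\varepsilon,4\varepsilon,\dots\}$ and consider the epochs with speed in $[U,2U)$. By (10), (11) and Theorem 3, their starting values $V(x_i)$ lie in $C\log^\ell n$ intervals of length $U$. By (12), these values are at least $crU$ apart. So there are at most $Cr^{-1}\log^\ell n$ such epochs, each of duration at most $r/U$.

Summing over $U$ and adding the last, incomplete epoch gives
$$T\le t_*+C\varepsilon^{-1}\log^\ell n\le C\varepsilon^{-1}\log^\ell n .$$
This is false for large $K$, so some epoch has $t\ge t_*$. ∎

**Choosing the window.** The computation (10), with different constants, applies to any window in $[n_1,n]$ with $t_*\le t_{i,j}\le2t_*$ and $\max_{i\le k\le j}|s_k-s_i|\le3r$. The epoch just found is such a window. One may therefore output the average over the first window that passes this test.

### B.4 Proof of Corollary 5

Put $\vartheta_k=\nabla G(s_k)$. Exact EM satisfies $\nabla\Psi(\vartheta_{k+1})=\nabla\Lambda(\vartheta_k)$. Convexity of $\Lambda$ and strong convexity of $\Psi$ give the mirror descent inequality of Kunstner et al. (2021):
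$$V(s_k)-V(s_{k+1})\ge\frac{|\vartheta_{k+1}-\vartheta_k|^2}{2\lambda_M}\ge c|h(s_k)|^2 .$$
So (8) holds with unit stepsizes and without the term $\gamma L$. The counting argument after (8), with $\varepsilon=Kn^{-1}\log^\ell n$, gives the upper bound.

For the lower bound, use the three-dimensional model of Appendix A.3 with $\varepsilon=c/n$, started at $(v_*,w_0)$. As shown there, $v_k\ge v_*$ and the angle grows by at most $C\varepsilon$ per step. Hence $w_k\in\mathsf A$ and $|h(s_k)|\ge c\varepsilon$ for all $k\le n$. ∎
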